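# Stochastic Regret of Thompson Sampling via a Charging Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic regret of a Bayesian bandit policy is its expected number of plays of arms other than the best one. Guha and Munagala (2014) proved that Thompson Sampling (TS) is a 2-approximation for this objective for two arms and for Bernoulli point priors. Sellke and Valiant (2026) extended the bound to all independent priors. Both papers argue by induction through the dynamic program for the optimal policy.

We give a direct proof of all these results. We run TS and an arbitrary competitor on the same rewards, and treat the competitor's play counts as quotas. The quotas single out a set of *charged* steps. Counting shows that there are no more charged steps than mistakes of the competitor. Symmetry shows that each step is charged with at least half the probability that TS errs in it. The proof needs no induction, value functions or auxiliary policies.

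**Keywords:** Thompson Sampling; Bayesian bandits; Approximation algorithms

## 1. Introduction

Suppose we must guess a hidden label $A$ whose distribution is known. *Probability matching* answers with an independent draw $B$ from that distribution. Compare this with any fixed guess $w$. If $B\ne A$, then one of the two differs from $w$, so $\Pr[B\neq A]\le 2\Pr[A\ne w]$.

Thompson Sampling (Thompson, 1933) applies this rule at every step of a bandit problem, with the best arm as the hidden label. Guha and Munagala (2014) conjectured that for independent arms the factor 2 persists over every horizon, and proved it in two cases. Sellke and Valiant (2026) proved the conjecture. The obstacle is that TS and its competitor play different arms, and so learn different things. Both papers handle this with dynamic programming, which lets them compare policies that start from a common posterior. We ask: *can two complete executions be compared directly?* They can, in two steps.

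**Counting.** We keep only the number of times the competitor plays each arm. These numbers determine which steps of TS are charged to the competitor. On every sample path, the competitor makes enough mistakes to pay for them.

**Symmetry.** At each step, the truth and the sample drawn by TS are conditionally i.i.d. We use this to show that the charged steps cover at least half of the mistakes of TS in expectation.

### 1.1. Preliminaries and Definitions

As is standard, we draw all rewards in advance (see Lattimore and Szepesvári, 2020). We use the general model of Sellke and Valiant (2026), since this costs nothing.

**Problem 1 (Bayesian Bandit)** *There are $n$ arms, where $n$ may be countably infinite. Arm $i$ has hidden data $Z_i=(\mu_i,X_{i1},X_{i2},\ldots)$, consisting of a real value $\mu_i$ and a sequence of observations in a standard Borel space. The law of $Z=(Z_i)_i$ is a known prior, under which $\max_i\mu_i$ is attained almost surely. The best arm is $A=\operatorname{argmax}_i\mu_i$.*

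*A policy plays one arm at each of $T$ steps, and its $k$-th play of arm $i$ reveals $X_{ik}$. Its choices depend on its past plays and observations, and on random bits independent of $Z$.*

Ties between values of different arms go to the smaller index. Formally, a value $x$ of arm $i$ is always compared as the pair $(x,-i)$, in lexicographic order.

We call the arms *independent* if the $Z_i$ are independent. In Guha and Munagala (2014), the $X_{ik}$ are i.i.d. rewards given a parameter $\theta_i$, and $\mu_i$ is their mean. A product prior on the parameters then gives independent arms. Their *Bernoulli point priors* are the independent case in which $X_{ik}=\mu_i\in\{0,a_i\}$, where $a_1>\cdots>a_n>0$ and $\mu_n=a_n$ surely.

**Definition 1 (Thompson Sampling)** *Let $\sigma_t$ be the plays and observations of TS before step $t$. At step $t$, TS uses fresh randomness to draw a vector $\tilde\mu$ from the conditional law of $\mu=(\mu_i)_i$ given $\sigma_t$. It plays $B_t=\operatorname{argmax}_i\tilde\mu_i$.*

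Thus, given $\sigma_t$, the sample $\tilde\mu$ is independent of $Z$ and distributed as $\mu$. In particular, $A$ and $B_t$ are conditionally i.i.d.

**Definition 2 (Stochastic Regret)** *A* mistake *is a play of an arm other than $A$. The stochastic regret $R(P,T)$ is the expected number of mistakes of policy $P$ in $T$ steps. We write $OPT(T)=\inf_P R(P,T)$.*

### 1.2. Our Results and Techniques

We give a new proof of the following theorem.

**Theorem 3** *Suppose that (i) there are two arms, with any prior, or (ii) the arms are independent. Then for every horizon $T$,*
$$R(TS,T)\le 2\,OPT(T).$$

Case (i) is the two-armed result of Guha and Munagala (2014, Section 3), including their extension to correlated priors. Case (ii) contains their Theorem 30 on Bernoulli point priors and their Conjecture 3. It is Theorem 1 of Sellke and Valiant (2026).

As Guha and Munagala observed, the constant is tight already for $T=1$. Let $\mu_2=1$, and let $\mu_1$ be $0$ with probability $\epsilon\le 1/2$ and $2$ otherwise. Then $OPT(1)=\epsilon$, while $R(TS,1)=2\epsilon(1-\epsilon)$.

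#### 1.2.1. Analysis Roadmap

Section 2 defines the charged steps and reduces Theorem 3 to the following inequality, for each $t\le T$:
$$\Pr[B_t\neq A]\ \le\ 2\Pr[\text{step } t\text{ is charged}]. \tag{1}$$
Section 3 proves (1) for two arms, and Section 4 proves it for independent arms. Section 3 is needed only for correlated priors.

### 1.3. Comparison with Earlier Analyses

Guha and Munagala (2014) reduce the theorem, by induction on the horizon, to a bound on what TS can gain when its first play is prescribed. For two arms they prove this bound by a second induction. For Bernoulli point priors they use a coupling of two executions of TS, three potentials and three submartingales.

The closest work, and the simplest earlier proof of case (ii) that we know, is that of Sellke and Valiant (2026). It has three stages.

1. An induction over horizons and posteriors, using the Bellman recursions of TS and of the optimum, reduces the theorem to a one-step bound on the optimal value.
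2. For each arm, an auxiliary policy stores a free observation of that arm, simulates a given policy, and omits one of its plays.
3. The cost of the omitted play is bounded using two independent copies of the arms. A measure-preserving involution swaps the random set of arms that the given policy left unobserved.

Our main contribution is to replace the first two stages by one deterministic count (Lemma 5). The competitor is run once and is never modified or re-optimized.

From the third stage we borrow two ideas, both due to Sellke and Valiant. One is to halve the probability of a mistake according to which copy holds the larger maximum. The other is to move that maximum to the other copy by a swap. We need only exchange two i.i.d. numbers belonging to one fixed arm, so there is no adaptively defined involution to construct and verify.

The remaining ingredients are standard. The symmetry between truth and sample underlies the analysis of Russo and Van Roy (2014). That the decision to read an input cannot depend on that input is a basic tool for decision trees, as in O'Donnell et al. (2005). Replaying a policy on stored observations, as we do in Section 3, appears in Joulani et al. (2013).

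## 2. Quotas and Inequality (1)

Fix $T$ and a competitor $P$. The regret of a randomized policy is an average of regrets of deterministic ones, so we may take $P$ to be deterministic.

Run $P$ and TS separately on the same data $Z$. Let $N_i$ be the number of times $P$ plays arm $i$ in all $T$ steps, and call it the *quota* of arm $i$. The quotas are functions of $Z$, and TS is not told them. The number of mistakes of $P$ can be written in two ways:
$$T-N_A=\sum_{i\ne A}N_i .$$

**Definition 4** *Arm $i$ is* full *at step $t$ if $\sigma_t$ contains at least $N_i$ plays of $i$. Step $t$ is* charged *if, at that step,*

*(a) $A$ is full, or*

*(b) $B_t\neq A$ and $B_t$ is not full.*

**Lemma 5 (Counting)** *On every sample path, at most $T-N_A$ of the $T$ steps are charged.*

**Proof** If TS plays $A$ at least $N_A$ times, then the first $N_A$ of these plays satisfy neither (a) nor (b). This leaves at most $T-N_A$ charged steps.

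Otherwise $A$ is never full. Every charged step is then one of the first $N_i$ plays of some arm $i\ne A$, and there are at most $\sum_{i\neq A}N_i=T-N_A$ of those. ∎

If (1) holds, then summing it over $t$ and applying Lemma 5 gives
$$R(TS,T)\ \le\ 2\,\mathbf E[\text{number of charged steps}]\ \le\ 2\,\mathbf E[T-N_A]\ =\ 2R(P,T). \tag{2}$$
Since $P$ is arbitrary, it remains only to prove (1).

In the next two sections we fix $t\le T$, and **all probabilities are conditioned on $\sigma_t$**. Averaging over $\sigma_t$ then gives (1). We write $B=B_t$, and $k_i$ for the number of plays of arm $i$ in $\sigma_t$. Arm $i$ is full exactly when $N_i\le k_i$.

## 3. Two Arms: Arbitrary Priors

**Lemma 6** *Inequality (1) holds when $n=2$.*

**Proof** Replay $P$ on the observations in $\sigma_t$ until it first asks for one that is missing. This must happen, because $P$ makes $T$ plays and $\sigma_t$ holds only $t-1$ observations. The arm $w$ that it asks for is determined by $\sigma_t$. It is not full, since $N_w>k_w$.

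Let $q=\Pr[A=w]$. By (b), and because $A$ and $B$ are i.i.d. on two arms,
$$\Pr[\text{step }t\text{ is charged}]\ \ge\ \Pr[B=w,\ A\ne w]\ =\ q(1-q)\ =\ \tfrac12\Pr[B\ne A].\qquad ∎$$

## 4. Independent Arms: Arbitrary Number of Arms

Independent arms remain independent given $\sigma_t$. Indeed, given $Z$, the probability that TS chooses a specified sequence of arms depends only on the observations that this sequence reveals. So conditioning on $\sigma_t$ just conditions each $Z_i$ on its own first $k_i$ observations. It follows that all the $Z_i$ and all the $\tilde\mu_i$ are mutually independent given $\sigma_t$.

**Lemma 7** *Inequality (1) holds when the arms are independent.*

**Proof** Consider the disjoint events
$$\mathrm{Over}=\{\tilde\mu_B>\mu_A\},\qquad \mathrm{Under}=\{\mu_A>\tilde\mu_B\}.$$
When $B\ne A$, one of them occurs, by our rule for ties. Exchanging the i.i.d. vectors $\mu$ and $\tilde\mu$ interchanges the two events and preserves $\{B\neq A\}$. Therefore
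$$
\begin{aligned}
\tfrac12\Pr[B\ne A]&=\Pr[B\ne A,\ \mathrm{Over}]\\
&\le \Pr[B\ne A,\ B\text{ not full},\ \mathrm{Over}]+\Pr[B\text{ full},\ \mathrm{Over}].
\end{aligned}\tag{3}
$$

Now fix an arm $i$. Until $P$ chooses $i$ for the $(k_i+1)$-st time, everything it has seen of arm $i$ is recorded in $\sigma_t$. Whether it ever makes that choice, and hence whether $i$ is full, is therefore determined by $\sigma_t$ and $(Z_j)_{j\ne i}$.

Given also $(Z_j,\tilde\mu_j)_{j\ne i}$, the numbers $\tilde\mu_i$ and $\mu_i$ are i.i.d. So they are equally likely to be strictly larger than every other entry of the two vectors. This says that
$$\Pr[i\text{ full},\ B=i,\ \mathrm{Over}]=\Pr[i\text{ full},\ A=i,\ \mathrm{Under}].$$
Summing over $i$ and substituting in (3), we get
$$\tfrac12\Pr[B\ne A]\ \le\ \Pr[B\ne A,\ B\text{ not full},\ \mathrm{Over}]+\Pr[A\text{ full},\ \mathrm{Under}].$$
The two events on the right are disjoint. The first implies (b) and the second implies (a), so their total probability is at most that of step $t$ being charged. ∎

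Lemmas 6 and 7, together with (2), complete the proof of Theorem 3.

### 4.1. Discounting and Delays

Sellke and Valiant (2026) note that the bound extends to the objective in which a mistake at step $t$ costs $w_t$, for any $w_1\ge w_2\ge\cdots\ge0$. Indeed, the expected cost of $P$ over $T$ steps is
$$w_TR(P,T)+\sum_{s<T}(w_s-w_{s+1})R(P,s),$$
and Theorem 3 applies to each term. Letting $T\to\infty$ covers the infinite horizon.

The charging argument also gives a bound that is not stated in either earlier paper. Let $TS_d$ be Thompson Sampling with feedback delayed by $d$ steps, so that $\sigma_t$ records only steps $1,\ldots,t-d-1$. The competitor suffers no delay. (For additive delay penalties in frequentist regret, see Joulani et al., 2013.)

**Corollary 8** *For $n<\infty$ independent arms, $R(TS_d,T)\le 2\,OPT(T)+2(n-1)d$.*

**Proof** Use Definition 4 with the delayed history $\sigma_t$. The proof of Lemma 7 is unchanged, and so is the first case of Lemma 5. In the second case, $A$ is again never full. Each arm $i\neq A$ is now played at most $N_i+d$ times while it is not full. So at most $T-N_A+(n-1)d$ steps are charged, and we conclude as in (2). ∎

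## 5. Conclusion

The factor 2 for Thompson Sampling follows from one count along a sample path and one inequality at each step. The count holds for every prior, and independence enters only in the exchange of $\mu_i$ with $\tilde\mu_i$.

Some assumption is needed there once $n\ge3$, as the familiar example of a revealing arm shows. Let the best arm be uniform on $\{1,2\}$, let these two arms give uninformative observations, and let the first observation of arm 3 name the best arm. TS never plays arm 3 and has regret $T/2$, while $OPT(T)\le1$. It would be interesting to know which correlated priors satisfy (1) with some constant in place of 2. By Lemma 5, TS approximates the optimum within that same constant on any such prior.
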